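# A SHORT PROOF AND A CORRECTION OF A STABILITY BOUND FOR AUTOREGRESSIVE MULTISTAGE STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

This note concerns multistage stochastic programs with an autoregressive random sequence and individual probability constraints. Kaňková (2008) bounded the change of the optimal value in terms of the marginal distribution functions and quantiles of the noise. As printed, the bound is false for noise of dimension two or more. By one short induction we prove a corrected bound, which uses the Wasserstein distance of the joint noise laws. We assume finite means, feasibility, and Lipschitz conditions on the data and constraint sets over a domain containing both random sequences. No convexity is needed. The printed inequality follows with explicit constants if the two laws share a copula, and with a constant depending on the laws if their marginals differ. In the remaining case it can fail. We also recover the published rate for empirical estimates, assuming finite moments of all orders, densities bounded below near the quantiles, and a locally uniform condition on the constraint sets.

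*Keywords:* multistage stochastic programming, individual probability constraints, autoregressive sequence, Wasserstein metric, coupling, empirical estimates

*AMS Subject Classification:* 90C15

## 1. INTRODUCTION

Planning in finance, energy and logistics often involves a sequence of decisions, each taken before the next random quantity is observed (see e.g. [16]). The resulting multistage stochastic program depends on a probability law that is seldom known exactly. One therefore asks how far the optimal value moves when this law is replaced.

We consider the model of Kaňková [4], with an autoregressive random sequence and individual probability constraints. Let $\varphi_F,\varphi_G$ be the optimal values for two noise distribution functions $F,G$ on $\mathbb R^s$. The main result there, Theorem 2, and its linear variant, Theorem 3, assert that there are positive constants with

$$|\varphi_F-\varphi_G|\le\sum_{i=1}^s C_W^i\int_{\mathbb R}|F_i(z)-G_i(z)|\,\mathrm dz+\sum_{i=1}^s C_K^i\,|q_{F,i}-q_{G,i}|. \tag{1.1}$$

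Here $F_i,G_i$ are the marginals and $q_{F,i},q_{G,i}$ are the quantiles that enter the constraints.

This assertion cannot be proved in its printed generality. Its right-hand side vanishes whenever the marginals agree, and its left-hand side need not (Example 1). We prove it with the integrals replaced by the Wasserstein distance of $F$ and $G$. The assumptions are those of [4] without convexity, imposed on a domain that contains both random sequences, as [4] tacitly requires. Inequality (1.1) itself then follows for every pair except distinct laws with identical marginals. Each such exceptional pair violates (1.1) for some Lipschitz objective.

The argument in [4] first obtains feasibility from multiobjective optimization. It then proves that the value functions are Lipschitz, applies a one-stage stability estimate, and telescopes over mixed problems. Lipschitz continuity of value functions under a Hausdorff condition is also treated by Papi and Sbaraglia [7] and Hinderer [3]. Recent stability results for related models [17, 18] likewise handle regularity and perturbation in separate steps.

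Our proof has no regularity step. It compares the value function for $F$ at one history with the value function for $G$ at another, and this single inequality passes from stage to stage. It uses no duality, no existence of minimizers and no measurable selection. Feasibility takes three sentences.

The idea of comparing two models at different states is not new. It underlies the nested distance of Pflug and Pichler [8], whose paper [9] also propagates bounds that are affine in the distance of histories. It underlies bisimulation metrics as well. Tao, Xu and You [12] run such an induction for two finite decision processes with a common action set, and Taylor, Precup and Panangaden [13] match actions by the Hausdorff distance. Our observation is that the Hausdorff assumption of [4] has exactly the form this induction needs, so the other steps can be omitted.

## 2. MATHEMATICAL DEFINITIONS

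Throughout, $\|\cdot\|$ is the $\mathcal L_1$ norm. Let $M\ge1$ and let $X^0,\dots,X^M\subset\mathbb R^n$ be nonempty compact sets. A *history* at time $k$ is a vector $p=(x^0,\dots,x^k,z^0,\dots,z^k)$ with $x^j\in X^j$ and $z^j\in\mathbb R^s$. The model is given by two assumptions.

**A.1** The value $\xi^0$ is known, and $\xi^{k+1}=H(\xi^k)+\varepsilon^{k+1}$. The map $H:\mathbb R^s\to\mathbb R^s$ is Lipschitz with constant $L_H$. The $\varepsilon^k$ are independent copies of a vector $\varepsilon$ with distribution function $F$.

**A.2** For given functions $f^{k+1}_{i,j}$ and levels $\alpha_i\in(0,1)$, the decisions allowed after a history $p$ at time $k$ form the set

$$\mathcal K_F^{k+1}(p)=\bigcap_{i=1}^s\Big\{x^{k+1}\in X^{k+1}:\ P\Big\{\sum_{j=1}^{k+1}f^{k+1}_{i,j}(x^j)\le H_i(z^k)+\varepsilon_i\Big\}\ge\alpha_i\Big\}.$$

Let $T(p,x,e)$ be the history obtained from $p$ by appending $x^{k+1}=x$ and $z^{k+1}=H(z^k)+e$. For an objective function $g_0$, the problem is:

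Find

$$\varphi_F=\inf\{g_F^0(x^0,\xi^0):x^0\in X^0\}, \tag{2.1}$$

where $g_F^M=g_0$ and

$$g_F^k(p)=\inf\big\{\mathrm E\,g_F^{k+1}(T(p,x,\varepsilon)):x\in\mathcal K_F^{k+1}(p)\big\},\qquad k=0,\dots,M-1. \tag{2.2}$$

As in [4], measurability of the integrands is part of the definition of the problem. Their integrability will be proved. Replacing $F$ by $G$, with all other data unchanged, defines $\mathcal K_G^{k+1}$, $g_G^k$ and $\varphi_G$.

## 3. PROBLEM ANALYSIS

Put $q_{F,i}=\sup\{z:P\{\varepsilon_i\ge z\}\ge\alpha_i\}$ and $q_F=(q_{F,1},\dots,q_{F,s})$. Define

$$b_i^{k+1}(p)=H_i(z^k)-\sum_{j=1}^kf^{k+1}_{i,j}(x^j),\qquad h_F^{k+1}(p)=q_F+b^{k+1}(p).$$

The function $z\mapsto P\{\varepsilon_i\ge z\}$ is nonincreasing and left-continuous. Hence, as observed in [4],

$$\mathcal K_F^{k+1}(p)=\{x\in X^{k+1}:f^{k+1}_{i,k+1}(x)\le h^{k+1}_{F,i}(p),\ i=1,\dots,s\}.$$

Let $D_F^k$ be the set of histories at time $k$ in which each $z^j$ lies in the support of $\xi^j$ under $F$. Independence and the continuity of $H$ give

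$$T(p,x,e)\in D_F^{k+1}\quad\text{for } p\in D_F^k,\ x\in X^{k+1},\ e\in\operatorname{supp}F, \tag{3.1}$$

and likewise for $G$. Our assumptions are imposed on sets of histories $D^k$ such that

$$D_F^k\cup D_G^k\subset D^k,\qquad k=0,\dots,M. \tag{3.2}$$

**Remark.** In [4], $D^k$ is written $\bar X^k\times\bar Z^k$. Condition (3.2) is used there tacitly, when estimates on this set are integrated with respect to $G$. It cannot be dropped. Take $s=M=1$, $H=0$, $f^1_{1,1}=0$ and $g_0=\exp(z^1)$, with $F$ uniform on $[0,1]$ and $G$ exponential with mean one. Then $g_0$ is Lipschitz on $D_F^1$, but $\varphi_G=+\infty$.

Even under (3.2), the marginals do not determine the optimal value.

**Example 1.** Let $s=2$, $M=1$, $X^0=X^1=[0,1]$, $H=0$, $f^1_{i,1}=0$ and $g_0=|z^1_1-z^1_2|$. Let $F$ be uniform on $[0,1]^2$, and let $G$ be uniform on $[0,\frac12]^2\cup[\frac12,1]^2$.

All marginals are uniform on $[0,1]$, so $q_{F,i}=q_{G,i}=1-\alpha_i$ and both constraint sets equal $X^1$. Every assumption of Theorems 2 and 3 in [4] holds, and so does (3.2) with $D^k=D_F^k$. The right-hand side of (1.1) is zero, whereas

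$$\varphi_F=\tfrac13,\qquad\varphi_G=\tfrac16.$$

Adding independent coordinates gives the same example for every $s>2$.

Now multiply the noise with law $G$ by $1-t$, where $0<t<1$. The marginals then differ. The integrals and quantile differences in (1.1) are $O(t)$, while the left-hand side is at least $\frac16$. So even for different marginals the constants in (1.1) cannot be chosen independently of $G$.

The step that fails is Proposition 2 of [4], quoted there from [5], which bounds a difference of expectations by marginal distances alone.

## 4. SOME DEFINITIONS AND AUXILIARY ASSERTIONS

The Hausdorff distance $\Delta[K,K']$ is the infimum of those $r\ge0$ for which every point of either set has distance at most $r$ from the other set. It is infinite if exactly one of the sets is empty.

A *coupling* of $F$ and $G$ is a pair $(\varepsilon,\eta)$ of random vectors on one probability space with distribution functions $F$ and $G$. For laws with finite means, put

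$$W(F,G)=\inf_{\text{couplings}}\mathrm E\|\varepsilon-\eta\|,\qquad S(F,G)=\sum_{i=1}^s\int_{\mathbb R}|F_i(z)-G_i(z)|\,\mathrm dz.$$

The laws *share a copula* if there is a random vector $V$, with components uniform on $(0,1)$, such that $\varepsilon_i=F_i^{-1}(V_i)$ and $\eta_i=G_i^{-1}(V_i)$ define a coupling. This always holds for $s=1$. It also holds when both laws have independent components.

The following fact is known (see [14] for $s=1$, and [1]). It is needed only to pass from $W$ to the form (1.1).

**Lemma 1.** If $F,G$ have finite means, then $S(F,G)\le W(F,G)$, with equality if they share a copula.

*Proof.* For every coupling, Fubini's theorem gives

$$\mathrm E|\varepsilon_i-\eta_i|=\int_{\mathbb R}\mathrm E\big|\mathbf 1\{\varepsilon_i\le z\}-\mathbf 1\{\eta_i\le z\}\big|\,\mathrm dz\ge\int_{\mathbb R}|F_i(z)-G_i(z)|\,\mathrm dz.$$

For the coupling defined by $V$, the two events are $\{V_i\le F_i(z)\}$ and $\{V_i\le G_i(z)\}$. One contains the other, so equality holds. Sum over $i$. □

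## 5. MAIN RESULTS

### 5.1. Stability results

**Theorem 1.** Assume A.1, A.2 and (3.2). Suppose that, for some $L,L_b,C>0$ and all $k=0,\dots,M-1$:

1. $F$ and $G$ have finite means;
2. $g_0$ is $L$-Lipschitz on $D^M$, and $b^{k+1}$ is $L_b$-Lipschitz on $D^k$;
3. $\mathcal K_F^{k+1}(p)$ is nonempty for at least one $p\in D^k$;
4. for all $p,p'\in D^k$,
$$\Delta\big[\mathcal K_F^{k+1}(p),\mathcal K_G^{k+1}(p')\big]\le C\,\|h_F^{k+1}(p)-h_G^{k+1}(p')\|.$$

Put $A=1+L_H+CL_b$ and $\Gamma=L(1+A+\dots+A^{M-1})$. Then $\varphi_F$ and $\varphi_G$ are finite, and

$$|\varphi_F-\varphi_G|\le\Gamma\,\big(W(F,G)+C\|q_F-q_G\|\big). \tag{5.1}$$

In particular, (1.1) holds with $C_K^i=\Gamma C$ and

- (a) $C_W^i=\Gamma$, if $F$ and $G$ share a copula;
- (b) $C_W^i=\Gamma\,W(F,G)/S(F,G)$, if at least one pair of marginals differs.

The proof occupies Parts 1 and 2 of the Appendix.

**Remark.**

1. Theorem 1 covers the assumptions of Theorems 2 and 3 in [4]. Our assumptions 1 and 4 are assumptions 1 and 5 of Theorem 2 there; the change of norm affects only $C$. Our assumption 2 follows from the Lipschitz or linearity requirements there. Our assumption 3 replaces feasibility at all efficient points. Given assumption 4, it fails only if all constraint sets of some stage are empty. Then $\varphi_F=\varphi_G=+\infty$, and (1.1) has no meaning.

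2. The constant in (b) depends on the pair $F,G$. The printed statement allows this, and Example 1 shows that it is unavoidable. The informative assertions are (5.1) and (a).

3. The distance $W$ in (5.1) cannot be replaced by a smaller quantity. Take $M=1$, $H=0$, inactive constraints, and $g_0$ depending only on $z^1\in\mathbb R^s$. Then $\Gamma=L$, the constant $C$ may be arbitrarily small, and $\varphi_F-\varphi_G=\mathrm Eg_0(\varepsilon)-\mathrm Eg_0(\eta)$. By the Kantorovich–Rubinstein theorem [15, Theorem 1.14], the supremum of this difference over $L$-Lipschitz $g_0$ is $L\,W(F,G)$. In particular, every pair $F\ne G$ with identical marginals violates (1.1) for some $g_0$. These are the only pairs outside (a) and (b).

### 5.2. Empirical estimates results

Let $F_N$ be the empirical distribution function of an independent sample $\varepsilon^1,\dots,\varepsilon^N$ from $F$. Theorems 4 and 5 of [4] deduce from (1.1) that $\varphi_{F_N}$ converges at every rate $N^{-\beta}$ with $\beta<\frac12$. The bound (5.1) does not give this, because $W(F,F_N)$ can be of order $N^{-1/s}$ for $s\ge3$ [2]. The conclusion is nevertheless true.

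**Theorem 2.** Assume A.1 and A.2, and let $D_F^k\subset D^k$ for all $k$. Suppose that:

1. assumptions 2 and 3 of Theorem 1 hold;
2. assumption 4 of Theorem 1 holds, with one constant $C$, whenever $q_G$ lies in a fixed neighbourhood $U$ of $q_F$;
3. all moments of $\|\varepsilon\|$ are finite;
4. each $F_i$ has a density that is at least $\vartheta>0$ near $q_{F,i}$.

Then, for all $t>0$ and $\beta\in(0,\frac12)$,

$$P\{N^\beta|\varphi_F-\varphi_{F_N}|>t\}\longrightarrow0\qquad(N\to\infty).$$

If the event is not measurable, $P$ denotes outer probability. The exponential tails assumed in [4] imply assumption 3.

The proof, in Part 3 of the Appendix, uses the standard arguments for sample quantiles [10] and for sample averages over a finite net [11, Chapter 5]. For related rates with fixed action sets, see [6, 18].

## APPENDIX

### Part 1. Constraint sets

Under the assumptions of Theorem 1, fix $k$ and choose $p_0\in D^k$ with $\mathcal K_F^{k+1}(p_0)\ne\emptyset$. By assumption 4, every $\mathcal K_G^{k+1}(p')$ with $p'\in D^k$ is at a finite Hausdorff distance from this set, so it is nonempty. Applying assumption 4 again shows that every $\mathcal K_F^{k+1}(p)$ with $p\in D^k$ is nonempty.

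### Part 2. Objective functions

*Proof of Theorem 1.* Fix a coupling $(\varepsilon,\eta)$ of $F$ and $G$, and put

$$\delta=\mathrm E\|\varepsilon-\eta\|+C\|q_F-q_G\|.$$

Define increasing affine functions by $\omega_M(d)=Ld$ and $\omega_k(d)=\omega_{k+1}(Ad+\delta)$. We show by backward induction that $g_F^k(p)$ and $g_G^k(p')$ are finite and satisfy

$$|g_F^k(p)-g_G^k(p')|\le\omega_k(\|p-p'\|)\qquad\text{for all }p\in D_F^k,\ p'\in D_G^k. \tag{S.1}$$

For $k=M$ this is assumption 2. Suppose it holds for $k+1$. Fix $p\in D_F^k$ and $p'\in D_G^k$, and put $d=\|p-p'\|$ and

$$u(x)=\mathrm E\,g_F^{k+1}(T(p,x,\varepsilon)),\qquad v(x')=\mathrm E\,g_G^{k+1}(T(p',x',\eta)).$$

By (3.1), the induction hypothesis applies to these histories almost surely. With one argument held fixed, it shows that $g_F^{k+1}$ and $g_G^{k+1}$ grow at most linearly. So $u$ and $v$ are well defined and bounded on $X^{k+1}$. Their infima $g_F^k(p)$ and $g_G^k(p')$ over the nonempty constraint sets are therefore finite.

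We have

$$\|T(p,x,\varepsilon)-T(p',x',\eta)\|\le(1+L_H)d+\|x-x'\|+\|\varepsilon-\eta\|.$$

Since $\omega_{k+1}$ is increasing and affine, taking expectations in the induction hypothesis gives

$$|u(x)-v(x')|\le\omega_{k+1}\big((1+L_H)d+\|x-x'\|+\mathrm E\|\varepsilon-\eta\|\big).$$

By assumptions 2 and 4, each $x\in\mathcal K_F^{k+1}(p)$ has distance at most $CL_bd+C\|q_F-q_G\|$ from $\mathcal K_G^{k+1}(p')$. Hence

$$g_G^k(p')\le u(x)+\omega_{k+1}(Ad+\delta)=u(x)+\omega_k(d).$$

Take the infimum over $x$, and then exchange the roles of the two problems. This proves (S.1).

Now set $k=0$ and $p=p'=(x^0,\xi^0)$. Taking infima over $x^0$ gives

$$|\varphi_F-\varphi_G|\le\omega_0(0)=\Gamma\delta,$$

and the infimum over couplings gives (5.1). Assertion (a) follows from Lemma 1. In case (b), right-continuity of the marginals gives $S>0$, and we write $W=(W/S)\,S$. □

### Part 3. Empirical estimates

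*Proof of Theorem 2.* Apply (S.1) with $G=F$ and $\eta=\varepsilon$. Then $\delta=0$, so $g_F^k$ is $LA^{M-k}$-Lipschitz on $D_F^k$. Consequently

$$\psi_k(\theta,e)=g_F^{k+1}(T(p,x,e)),\qquad\theta=(p,x)\in D_F^k\times X^{k+1},\quad e\in\operatorname{supp}F,$$

is Lipschitz in $(\theta,e)$ with constant $\Lambda=LA^M$.

From now on $G=F_N$. By (3.1), $D_G^k\subset D_F^k$ almost surely. Put

$$r_k(\theta)=\frac1N\sum_{j=1}^N\psi_k(\theta,\varepsilon^j)-\mathrm E\,\psi_k(\theta,\varepsilon),\qquad R_N=\max_{k<M}\ \sup_{D_G^k\times X^{k+1}}|r_k|,$$

and let $\rho_k=\sup_{D_G^k}|g_F^k-g_G^k|$.

Suppose that $q_G\in U$. For $p=p'\in D_G^k$, the functions $u,v$ of Part 2 satisfy

$$|u(x)-v(x')|\le\Lambda\|x-x'\|+R_N+\rho_{k+1}.$$

Passing to infima as before gives $\rho_k\le\rho_{k+1}+R_N+\Lambda C\|q_F-q_G\|$. Since $\rho_M=0$,

$$|\varphi_F-\varphi_G|\le M\big(R_N+\Lambda C\|q_F-q_G\|\big).$$

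Fix any $t>0$ and put $\tau=tN^{-\beta}$. It suffices to show that, with probability tending to one, $|q_{G,i}-q_{F,i}|\le\tau$ for all $i$ and $R_N\le\tau$. For large $N$ the first condition also ensures $q_G\in U$.

*Quantiles.* For large $N$, assumption 4 gives

$$P\{\varepsilon_i\ge q_{F,i}-\tau\}\ge\alpha_i+\vartheta\tau,\qquad P\{\varepsilon_i\ge q_{F,i}+\tau\}\le\alpha_i-\vartheta\tau.$$

If both sample frequencies differ from these probabilities by less than $\vartheta\tau$, then $|q_{G,i}-q_{F,i}|\le\tau$. By Chebyshev's inequality, the exceptional event has probability at most $1/(2N\vartheta^2\tau^2)$, which tends to zero.

*Sample averages.* We have $P\{\max_{j\le N}\|\varepsilon^j\|>N\}\le\mathrm E\|\varepsilon\|^2/N$. Outside this event, since $H$ is Lipschitz, each set $D_G^k\times X^{k+1}$ lies in the ball of radius $cN$ about the origin, for a deterministic constant $c$.

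The part of $D_F^k\times X^{k+1}$ in this ball contains a deterministic $1/N$-net of $O(N^{2m})$ points, where $m=(M+1)(n+s)$. Each $r_k$ is $2\Lambda$-Lipschitz, and $2\Lambda/N\le\tau/2$ for large $N$. So it is enough to show that $|r_k|\le\tau/2$ on the nets.

At a net point, $r_k(\theta)$ is the average of $N$ independent centred variables, the $j$th bounded in absolute value by $\Lambda(\|\varepsilon^j\|+\mathrm E\|\varepsilon\|)$. Let $l$ be a positive integer and expand the $2l$th power of their sum. Terms in which some index occurs exactly once have mean zero. The other $O(N^l)$ terms have uniformly bounded means, by assumption 3 and Hölder's inequality. Thus $\mathrm E\,r_k(\theta)^{2l}=O(N^{-l})$, uniformly in $\theta$.

By Markov's inequality and the union bound, the probability that $|r_k|>\tau/2$ at some net point is

$$O\big(N^{2m}N^{-l}\tau^{-2l}\big)=O\big(N^{2m-l(1-2\beta)}\big).$$

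This tends to zero if $l>2m/(1-2\beta)$. □
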